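# What Policy and Value Structure Are Worth: Minimax Regret for Learning Inventory and Dispensing Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inventory and dispensing models usually come with two structural theorems: the optimal value function is concave, and a basestock policy is optimal. Approximate dynamic programming (ADP) algorithms build in these properties in order to learn faster. We determine what each property is worth to a learner who knows nothing else about the dynamics and who sees only the noisy outcomes of its own decisions. With storage capacity $R$ and $K$ episodes, the minimax regret is of order $\min\{K,\sqrt{RK}\}$ under policy structure alone, which is the same as with no structure. It is of order $\min\{\sqrt{RK},K^{3/5}\}$ under value structure alone, and of order $\sqrt K$ under both. These rates hold up to logarithms and factors polynomial in the horizon and the number of information states. Concavity is assumed only at optimality. The transitions are arbitrary, and the Bellman operator need not preserve concavity.

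## 1 Introduction

Wang and Jiang (2018) study a public health organization that replenishes a central stock and releases it to points-of-dispensing. Their structured actor-critic method uses concavity in the critic and basestock thresholds in the actor. They prove almost sure convergence, and their experiments suggest that the two structures together are more effective than concavity alone. Unstructured Q-learning also converges, however, so an asymptotic theorem cannot explain this advantage.

We ask how much each structure reduces the cost of learning, and whether combining them gives something that neither gives alone. To isolate the question, we let the learner know only the structure. It has no simulator and observes no gradients. It cannot calculate what another decision would have earned.

**Example 1 (Points-of-Dispensing).** In the model of Wang and Jiang, ordering costs are linear and the utility of dispensing is concave. The replenishment target does not depend on the current stock, but the dispensing target generally does. An organization that does not know its utility functions must infer them from the outcomes of the quantities it releases.

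**Example 2 (Lost Sales and Spoilage).** A clinic orders at a linear cost, serves Markov-modulated demand at a unit value exceeding that cost, and pays an increasing convex holding cost. Leftover units spoil independently. Both structures are then known to hold, even if none of the costs or distributions is known.

**Our Results.** The table gives the minimax regret, up to logarithms and polynomial factors in the horizon $H$ and the number $S$ of information states.

| | No policy structure | Policy structure |
|---|---|---|
| **No value structure** | $\min\{K,\sqrt{RK}\}$ | $\min\{K,\sqrt{RK}\}$ |
| **Value structure** | $\min\{\sqrt{RK},K^{3/5}\}$ | $\sqrt K$ |

- Under value structure, we give a polynomial-time algorithm that attains the rate in the table (Theorem 1). The main step is a concave critic that magnifies errors from later stages by a factor of only $1+1/H$.
- Under both structures, we give an actor-critic algorithm with regret $\mathrm{poly}(H,S,\log(RK))\sqrt K$ (Theorem 2). Here policy structure includes the linear unit costs on which the basestock theorem rests. The algorithm never estimates the whole value function.
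- We prove lower bounds that match these rates in $R$ and $K$ (Theorem 3). Thus policy structure is useless alone in the worst case, yet it improves the exponent once concavity is present.

Section 2 reviews the literature. Sections 3 and 4 give the model and its structural properties. Sections 5 and 6 present the two algorithms, and Section 7 gives the lower bounds. Complete proofs are in Appendix A.

## 2 Literature Review

Concavity is used in the ADP methods of Powell et al. (2004) and Nascimento and Powell (2009), and basestock structure in that of Kunnumkal and Topaloglu (2008). Like Wang and Jiang (2018), these papers use sampled slopes and prove asymptotic convergence.

Finite-sample results in inventory control usually rely on a specified cost function and stock equation. Gong and Simchi-Levi (2024) infer the outcomes of untried decisions from sales. Qin et al. (2026) and Han et al. (2026) learn multistage policies from demand or censored demand data. Closer to our feedback model, Agarwal et al. (2013) obtain $\sqrt K$ regret for a single concave bandit. Agrawal and Jia (2022) use convexity of the long-run cost to learn one stationary basestock level. In our model there are $HS$ thresholds, and a policy's value need not be concave in them.

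In general reinforcement learning, tabular methods have regret that grows polynomially with $R$ (Jin et al., 2018). Aggregating states of similar optimal value (Dong et al., 2019) leads to the exponent $2/3$ for a scalar postdecision state. Regret bounds for general function classes commonly assume closure under the Bellman operator (Jin, Liu and Miryoosefi, 2021). Without closure, even a linear optimal value function can require exponentially many samples (Weisz et al., 2021). To our knowledge, neither of our upper bounds was known under assumptions on the optimal solution alone.

We use several existing ideas. Extrapolating a concave function from noisy averages appears in Dümbgen (2003) and Agarwal et al. (2013). Limiting error growth to $1+1/H$ per stage comes from Jin et al. (2018), and the batch form from Zhang et al. (2020). Our actor is the implicit-exploration version (Neu, 2015) of EXP4 (Auer et al., 2002). Pairing an adversarial bandit with an optimistic critic follows V-learning (Jin, Liu, Wang and Yu, 2021). Multistep bootstrapping is used by Xu et al. (2021), and Jia et al. (2023) evaluate policies through trajectory segments between distinguished states. Our new ingredients are the error bound for the concave critic and the procedure that discovers thresholds.

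## 3 Model Formulation

### 3.1 The Inventory MDP

There are $H$ decision stages. A state $(x,w)$ consists of a stock level $x\in\mathcal X=\{0,\dots,R\}$, with $R\ge1$, and one of $S$ information states $w$. The decision is a postdecision level $y\in\mathcal Y_h(x)$. At a *replenishment stage*, $\mathcal Y_h(x)=\{x,\dots,R\}$. At a *dispensing stage*, $\mathcal Y_h(x)=\{0,\dots,x\}$. Two events follow the decision.

1. A *transfer reward* is received. Given the past, its law depends only on $(h,w,|y-x|)$. Its mean is $u_{h,w}(|y-x|)$.
2. An *operating reward* $r$ is received and the next state $(x',w')$ is drawn. Given the past, their joint law depends only on $(h,w,y)$.

These laws are otherwise arbitrary. Decisions may affect the information state, and neighboring levels may have unrelated transitions. After shifting and scaling, every reward lies in $[0,1/(2H)]$. With $V_{H+1}=0$, the optimal postdecision and predecision values are
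$$
f_{h,w}(y)=\mathbf E\big[r+V_{h+1}(x',w')\mid h,w,y\big],\qquad
V_h(x,w)=\max_{y\in\mathcal Y_h(x)}\big\{u_{h,w}(|y-x|)+f_{h,w}(y)\big\}.
$$
The upper-level model of Wang and Jiang with $T$ periods is the case of $2T$ alternating stages, with $x'=y$ and exogenous information.

### 3.2 The Learning Problem

The learner plays $K$ episodes, whose initial states are drawn independently from an unknown law. It knows $H,S,R,K$ and the stage types. It observes only the states and rewards on its own trajectories.

The *gap* of a decision is $V_h(x,w)-u_{h,w}(|y-x|)-f_{h,w}(y)\in[0,1]$. Let $J^*$ be the optimal expected reward of an episode. The *regret* is $KJ^*$ minus the expected total reward. By telescoping, it equals the expected sum of all gaps.

Throughout, $L=\log(10HSRK)$, and $C,c$ are positive absolute constants that may change from line to line.

## 4 Structural Properties

A function on $\mathcal X$ is concave if its linear interpolation is. A *basestock policy* has one threshold $l_{h,w}$ for each pair $(h,w)$. It chooses $y=\max\{x,l_{h,w}\}$ at replenishment stages and $y=\min\{x,l_{h,w}\}$ at dispensing stages.

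**Assumption 1 (Value structure).** Every $u_{h,w}$ and every $f_{h,w}$ is concave.

**Assumption 2 (Policy structure).** Every $u_{h,w}$ is affine, with unknown coefficients, and some basestock policy attains the maximum in the Bellman equation at every state.

Example 1 satisfies Assumption 1, and Example 2 satisfies both. Neither assumption says anything about the values of suboptimal policies.

**Definition 1.** Let $A,B$ be nonempty finite multisets of levels, with means $\bar y_A,\bar y_B$. The pair $(A,B)$ *reaches $y$ with factor* $\theta\in[0,1]$ if every level of $B$ lies between $\bar y_A$ and $y$, and
$$y=\bar y_B+\theta(\bar y_B-\bar y_A).$$

In general, a bar with subscript $A$ denotes an average over $A$.

**Proposition 1.** *Let $f:\mathcal X\to[0,1]$ be concave.*

1. *If $(A,B)$ reaches $y$ with factor $\theta$, then $f(y)\le(1+\theta)\bar f_B-\theta\bar f_A$. Equality holds for affine functions.*
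2. *For $\kappa\in(0,1]$, the set $\mathcal X$ splits into at most $\min\{R+1,CL\kappa^{-1/2}\}$ intervals, on each of which $f$ is within $\kappa$ of an affine function with slope in $[-1,1]$.*

*Proof.* See Appendix A.1. ∎

**Proposition 2.** *Under Assumptions 1 and 2, there are convex functions $\Delta_{h,w}:\mathcal X\to[0,1]$, each with minimum zero at some level $l^*_{h,w}$, such that the gap of $y$ at state $(x,w)$ is*
$$\Delta_{h,w}(y)-\min_{y'\in\mathcal Y_h(x)}\Delta_{h,w}(y').$$

*Proof.* Let $\Delta_{h,w}$ be the gap at $x=0$ for a replenishment stage and at $x=R$ for a dispensing stage. Since $u_{h,w}$ is affine, the difference between the values of two feasible decisions does not depend on $x$. ∎

## 5 Learning with Value Structure

### 5.1 Overview of the Main Idea

The learner cannot sample $f_{h,w}$, because it does not know how to act optimally afterward. It can, however, bracket it. The realized return is too low on average, and a return computed from optimistic estimates is too high. Proposition 1 turns such observations into an upper bound at levels that have not been visited.

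Extrapolation magnifies the width of the bracket. A constant magnification at each stage would make the regret exponential in $H$. We show that, in whatever order the levels are visited, extrapolations with a very small factor soon become available.

### 5.2 Algorithm Description

A *critic* is attached to an unknown concave function $f:\mathcal X\to[0,1]$. Before its $j$th visit it holds an envelope $F_j$. A level $y_j$ is then chosen, and the critic receives a lower observation $G_j$ and an upper observation $Z_j$, both in $[0,1]$.

Let $\Gamma=(10HRK)^3$. A *grid line* is an affine function whose two coefficients are multiples of $1/\Gamma$ in $[-\Gamma,\Gamma]$. A *test* is a nonempty set consisting of all visits $i$ such that:

- $i$ lies in a given interval;
- $(y_i,i)$ lies in a given interval of the lexicographic order; and
- $\psi(y_i)\le F_i(y_i)<\psi'(y_i)$ for given grid lines $\psi,\psi'$.

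With $\beta=C\sqrt L$, define $F_j(y)$ as the minimum of $1$ and all quantities
$$
(1+\theta)\bar Z_B-\theta\bar G_A+\frac{3\beta}{\sqrt{\min\{|A|,|B|\}}}, \tag{1}
$$
where $A,B$ are tests made of visits before $j$ whose levels reach $y$ with factor $\theta$. There are polynomially many tests.

> **Algorithm 1: Optimism with Concave Critics**
>
> Keep a critic for every $u_{h,w}$ and every $f_{h,w}$, with envelopes $F^u_{h,w}$ and $F^f_{h,w}$. In each episode:
>
> 1. Set $\bar V_{H+1}=0$ and $\bar V_h(x,w)=\max_{y\in\mathcal Y_h(x)}\{F^u_{h,w}(|y-x|)+F^f_{h,w}(y)\}$.
> 2. Choose a maximizer at every stage.
> 3. After the episode, update each visited $u$-critic at $|y-x|$, with $G$ and $Z$ both equal to the transfer reward.
> 4. Update each visited $f$-critic at $y$. Let $G$ be the operating reward $r$ plus all later rewards, and let $Z$ be $r+\bar V_{h+1}(x',w')$ clipped to $[0,1]$.

### 5.3 Regret Analysis

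Let $\mathbf E_j$ condition on everything up to and including the choice of $y_j$. Define the *overshoot*, *shortfall* and *excess* of a visit by
$$
o_j=\mathbf E_jZ_j-f(y_j),\qquad s_j=f(y_j)-\mathbf E_jG_j,\qquad e_j=F_j(y_j)-f(y_j).
$$

**Lemma 1.** *Let $\lambda=1/(20H)$, and consider a critic that receives $N\le K$ visits. With probability at least $1-1/(2HSK)$, the following hold.*

1. *If $o_i,s_i\ge0$ for all $i<j$, then $F_j\ge f$.*
2. *If $o_j,s_j\ge0$ for all $j$, then for every $\varepsilon\in[1/K,1]$,*
$$
\sum_je_j\le\Big(1+\frac1H\Big)\sum_j(o_j+\lambda s_j)+2\varepsilon N+(HL)^C\,\frac{\min\{R,\varepsilon^{-1/2}\}}{\varepsilon}.
$$

*Sketch of Proof.* Consider a long block of visits that have nearly equal excess and lie in an interval where $f$ is nearly affine. If their average overshoot and shortfall were too small, the block would contain many accurate tests. Two of these tests would reach a later visit with a tiny factor, which contradicts that visit's excess. See Appendices A.2 and A.3.

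**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in time polynomial in $H,S,R,K$ and has regret at most*
$$(HL)^C\min\big\{\sqrt{SRK},\;S^{2/5}K^{3/5}\big\}.$$
*If (1) is restricted to tests whose levels all equal $y$, then the bound $(HL)^C\sqrt{SRK}$ holds without either assumption.*

*Sketch of Proof.* Overshoot is optimism at the next stage, and shortfall is regret at later stages. Lemma 1 therefore gives a backward recursion with ratio $1+1/H$. See Appendix A.4.

## 6 Learning with Value and Policy Structure

### 6.1 Overview of the Main Idea

Algorithm 1 estimates the value at every level it visits, which is a nonparametric problem. A basestock policy lets us avoid this. Whenever the policy changes the stock, it moves to a threshold. We therefore keep a small *menu* of candidate thresholds and estimate values only there. Between changes, we use realized rewards.

The menus must eventually contain good thresholds. We find these by paying the learner a bonus $\rho$ for ending a replenishment decision at or below a level $z$. A learner with low regret collects the bonus often only if doing so is cheap. Bisection on $z$ then locates a reasonably good threshold, and concavity guarantees that a geometric grid around it contains a much better one.

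### 6.2 Algorithm Description

Fix nonempty menus $\mathcal M_{h,w}\subseteq\mathcal X$ of total size $M$. Let $\Pi=\prod_{h,w}\mathcal M_{h,w}$, and let $J(l)$ be the expected episode reward of the basestock policy $l\in\Pi$.

A *source* is either the start of an episode (at stage 0) or a postdecision state $(h,w,y)$ with $y\in\mathcal M_{h,w}$. A *segment* starts at a source and follows some $l\in\Pi$ until that policy first chooses $y\ne x$. It ends, just after the transfer reward, at the source this decision reaches. If there is no such decision, it ends with the episode at a terminal point of value zero.

> **Algorithm 2: Actor-Critic on Fixed Menus** (episode rewards scaled to $[0,1]$)
>
> Each source $a$ has a critic $\bar q(a)$, initially 1, and an actor $\mu_a$, a distribution on $\Pi$. Its visits are divided into batches of sizes $b_1=H$ and $b_{i+1}=\lfloor(1+1/H)b_i\rfloor$. At the start of a batch of size $b$, reset $\mu_a$ to uniform and put $\gamma=b^{-1/2}$. At each visit:
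>
> 1. Draw $l\sim\mu_a$ and run a segment. Let $a'$ be its endpoint, and let $Z$ be its reward plus $\bar q(a')$.
> 2. Let $E\subseteq\Pi$ contain the policies that would have ended at $a'$ on the observed path. Put $X=(1-Z/2)/(\mu_a(E)+\gamma)$.
> 3. Multiply the weights on $E$ by $e^{-\gamma X}$ and renormalize.
> 4. If the batch is complete, set $\bar q(a)=\min\{1,\bar Z+\beta'/\sqrt b\}$, where $\bar Z$ is the batch average.

For a run of $n$ episodes with failure probability $\delta$, take $\beta'=C(M+\log(10HMn/\delta))$.

We describe the next procedure for a replenishment stage. For a dispensing stage, reverse the order of the levels.

Given an accuracy $\varepsilon$, let $n=\lceil(\Lambda/\varepsilon)^2\rceil$, where $\Lambda=(HSL)^{C}$ for a sufficiently large $C$. A *probe* $(h,w,\rho,z)$ starts a fresh copy of Algorithm 2. It adds $\rho$ to the operating reward whenever the information state at stage $h$ is $w$ and the decision satisfies $y\le z$. The probe stops and *succeeds* after the first episode in which the accumulated bonus reaches $4\varepsilon n$. Otherwise it *fails* after $n$ episodes.

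> **Algorithm 3: Actor-Critic with Threshold Discovery**
>
> Start with every menu equal to $\{0\}$. For $\varepsilon=1/2,1/4,\dots$, as long as $\varepsilon\ge K^{-1/2}$, run a phase of $HS(\lceil\log_2(HS/\varepsilon)\rceil+2)$ rounds. In each round:
>
> 1. For every $(h,w)$ and every power of two $\rho\in[\varepsilon,16HS]$, run a bisection starting from $z^-=-1$ and $z^+=R$. Probe the midpoint, and replace $z^+$ by it on success or $z^-$ by it on failure. When $z^+=z^-+1$, record $z^+$ as a *center* for $(h,w)$.
> 2. After all bisections, add to $\mathcal M_{h,w}$ each of its centers $z$ and all levels $z\pm\lceil(1+\eta)^i\rceil\in\mathcal X$ with $i\ge0$, where $\eta=1/(64HS)$.
>
> After the last phase, run Algorithm 2 without a bonus. Stop whenever $K$ episodes have been played.

### 6.3 Regret Analysis

**Lemma 2.** *For arbitrary dynamics, with probability at least $1-\delta$, the reward of Algorithm 2 in its first $j$ episodes is at least*
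$$j\max_{l\in\Pi}J(l)-\big(2HM\log(3n/\delta)\big)^C\sqrt n$$
*for every $j\le n$.*

*Sketch of Proof.* A segment has at most $M+1$ possible endpoints, so each actor faces a small bandit problem with expert advice. The actors' regret bounds keep the critics optimistic. See Appendix A.5.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 3 has regret at most $(HSL)^C\sqrt K$.*

*Sketch of Proof.* Every probe has regret $O(\varepsilon n)$. Unless the menus already contain an $\varepsilon$-optimal policy, a round halves the error of some menu. See Appendix A.6.

The actors enumerate $\Pi$, so an episode takes time $(HSL)^{O(HS)}$. This is polylogarithmic in $R$ for fixed $H$ and $S$, but it is not polynomial in $H$ and $S$.

## 7 Lower Bounds

**Theorem 3.** *Let $H=1$. In each of the following cases, every learner has at least the stated regret on some instance.*

1. *Under Assumption 2: $c\min\{K,\sqrt{RK}\}$.*
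2. *Under Assumption 1, for $R\ge4$ and $K\ge S$: $c\min\{\sqrt{SRK},S^{2/5}K^{3/5}\}$, even if the transfer rewards are known.*
3. *Under both assumptions: $c\sqrt K$.*

*Proof.* See Appendix A.7. ∎

In Part 2, a random initial stock is divided between two nondecreasing concave utilities. The exponent $3/5$ therefore already arises in deciding how much to dispense now and how much to keep for one later period.

## 8 Conclusions

Concavity removes the polynomial dependence of regret on storage capacity, but it leaves a nonparametric rate. Basestock structure, which does not help by itself, then restores the parametric rate. This gives a precise sense in which the joint use of policy and value structure proposed by Wang and Jiang is better than using either one.

Our guarantees concern new algorithms, and they do not give a rate for the original structured actor-critic method. We have not optimized the powers of $H$, or those of $S$ in Theorem 2, and they are large. It remains open whether Theorem 2 can be attained in polynomial time, and whether it extends to capacitated orders or several priority classes.

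## Appendix A: Proofs

### A.1 Proof of Proposition 1

On the interval between $\bar y_A$ and $y$, the function $f$ lies above its chord. Averaging over $B$ gives $(1+\theta)\bar f_B\ge f(y)+\theta f(\bar y_A)$. Jensen's inequality gives $f(\bar y_A)\ge\bar f_A$, which proves Part 1.

The slope $f(y+1)-f(y)$ is nonincreasing, and its absolute value is at most $1/\min\{y+1,R-y\}$. Split $\{0,\dots,R-1\}$ into $O(L)$ runs, each having at most $2^i$ levels and slopes in $[-2^{-i},2^{-i}]$ for some $i\ge0$. Cut each run into $O(\kappa^{-1/2})$ intervals of diameter at most $2^i\sqrt\kappa$ on which the slope varies by at most $2^{-i}\sqrt\kappa$. On each interval, $f$ is within $\kappa$ of the line with the same value and slope at the left end. Add the singleton $\{R\}$. The bound $R+1$ follows by using singletons throughout. ∎

### A.2 A Combinatorial Lemma

**Lemma 3.** *Let $\eta\in(0,1/2]$ and $D=\lceil2\log_{1+\eta}R\rceil+4$. Consider a sequence of more than $(D+1)^2$ batches, each containing at least $2D+2$ nonempty groups of levels. Suppose that, within a batch, every level of a group is at most every level of the next group. Then there are groups $A,B$, and a level $y$ in a batch later than both, such that $(A,B)$ reaches $y$ with factor at most $4\eta$.*

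*Proof.* Any interval $\{a,\dots,b\}\subseteq\mathcal X$ has a *graded partition* into at most $D$ intervals, such that two points $z,z'$ in the same part satisfy
$$|z-z'|\le\eta\min\{z-a,\,b-z\}.$$
To construct it, make the endpoints singletons and classify the other points by $\lfloor\log_{1+\eta}(z-a)\rfloor$ and $\lfloor\log_{1+\eta}(b-z)\rfloor$.

*Step 1: one point from each batch.* In a batch, let $a$ be the largest level of the first group and $b$ the smallest level of the last. Form $D$ disjoint pairs of consecutive intermediate groups. The graded partition of $\{a,\dots,b\}$ has at most $D-1$ cuts, and each cut splits at most one pair. Hence some pair $B^-,B^+$ lies in one part. The level $z=\max B^-$ satisfies
$$
z-\min B^-\le\eta(z-a),\qquad z\le\min B^+,\qquad\max B^+-z\le\eta(b-z). \tag{2}
$$
Let $z_1,z_2,\dots$ be these levels in batch order.

*Step 2: three suitable points.* We claim that there are $i,j<k$ such that $z_j$ lies weakly between $z_i$ and $z_k$, and $|z_k-z_j|\le\eta|z_j-z_i|$.

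Suppose not, and consider the interval spanned by the points seen so far. A new point outside it must multiply its length by more than $1+\eta$. Otherwise its two ends would serve as $z_j$ and $z_i$. The length is at least 1 after the first change, so the interval changes at most $D$ times.

While the interval is unchanged, no two new points lie in the same part of its graded partition. Otherwise the earlier point would serve as $z_j$, and the end on the side away from the later point as $z_i$. There are thus at most $(D+1)^2$ points, a contradiction.

*Step 3: the groups.* By the symmetry of (2), assume $z_i\le z_j\le z_k=y$. Let $B$ be the group $B^-$ of batch $j$. Let $A$ be the first group of batch $j$ or the group $B^-$ of batch $i$, whichever has the smaller mean. Then $B$ lies between $\bar y_A$ and $y$. With $d=z_j-\bar y_A$, Step 2 and (2) give
$$y-\bar y_B\le2\eta d,\qquad\bar y_B-\bar y_A\ge(1-\eta)d.$$
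The factor is at most $4\eta$. If $d=0$, take the factor to be zero. ∎

### A.3 Proof of Lemma 1

Whether visit $i$ belongs to a test with given parameters is known when $y_i$ is chosen. There are at most $(10HRK)^C$ parameter choices. Apply Azuma's inequality to the first $n$ members of each test, and take a union bound over the parameters and over $n\le K$. With the stated probability, for every test $A$, both $\bar Z_A$ and $\bar G_A$ are within $\beta/\sqrt{|A|}$ of the averages of their conditional means. We work on this event. Part 1 now follows from Proposition 1.

*Classes of visits.* Let $\varepsilon_i=2(1+\lambda)^{-i}$ for $0\le i\le i^*$, where $i^*$ is the first index with $\varepsilon_i\le\varepsilon$. Apply Proposition 1 with $\kappa=\lambda\varepsilon_i/8$, add $\varepsilon_i$, and round the coefficients to the grid. Rounding changes values by at most $(R+1)/\Gamma\le\lambda\varepsilon_i/8$. We obtain a function $\psi_i$, equal to a grid line on each piece, such that
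$$|\psi_i-f-\varepsilon_i|\le\lambda\varepsilon_i/4.$$
These functions decrease with $i$, and $\psi_0>1$.

Put visit $j$ in class $i\ge1$ if $\psi_i(y_j)\le F_j(y_j)<\psi_{i-1}(y_j)$. The classes are disjoint, and a visit in class $i$ satisfies
$$(1-\lambda)\varepsilon_i\le e_j\le(1+2\lambda)\varepsilon_i. \tag{3}$$
A visit in no class has $e_j\le2\varepsilon$.

*Blocks.* Fix a class $i$ and an interval $I$ of the common refinement of the pieces of $\psi_i$ and $\psi_{i-1}$. Take $D$ from Lemma 3 with $\eta=\lambda^2/4$, and put
$$
n=\Big\lceil\Big(\frac{6\beta}{\lambda\varepsilon_i}\Big)^2\Big\rceil,\qquad
Q=\Big\lceil\frac{2(2D+2)}\lambda\Big\rceil,\qquad
P=\Big\lceil\frac{2((D+1)^2+1)}\lambda\Big\rceil.
$$
Divide the class-$i$ visits with level in $I$ into consecutive blocks of $PQn$ visits. We claim that, in every complete block,
$$\text{the average of }o_j+\lambda s_j\text{ is at least }(1-8\lambda)\varepsilon_i. \tag{4}$$

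Suppose that (4) fails. Divide the block by time into $P$ equal batches. Sort each batch by $(y_j,j)$ and cut it into $Q$ groups of $n$ visits. Every group is a test. Call a group *good* if its average of $o_j+\lambda s_j$ is at most $(1-7\lambda)\varepsilon_i$.

The terms are nonnegative, so Markov's inequality shows that at least a fraction $\lambda$ of the groups are good. Hence at least $\lambda P/2$ batches each contain at least $\lambda Q/2$ good groups. By Lemma 3, two good groups $A,B$ reach the level of a later visit $k$ of the block with factor $\theta\le\lambda^2$.

On $I$, the function $f$ is within $\lambda\varepsilon_i/4$ of an affine function. Therefore (1) gives
$$
\begin{aligned}
e_k&\le(1+\theta)\bar o_B+\theta\bar s_A+(2+2\theta)\frac{\lambda\varepsilon_i}4+\frac{6\beta}{\sqrt n}\\
&\le(1-6\lambda)\varepsilon_i+\lambda\varepsilon_i+\lambda\varepsilon_i+\lambda\varepsilon_i=(1-3\lambda)\varepsilon_i.
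\end{aligned}
$$
This contradicts (3), and (4) follows.

*Summation.* We have $(1+2\lambda)/(1-8\lambda)\le1+20\lambda=1+1/H$. By (3) and (4), the complete blocks contribute at most $(1+1/H)\sum_j(o_j+\lambda s_j)$.

For each class and interval, the incomplete block contributes at most $2PQn\varepsilon_i\le(HL)^C/\varepsilon$. There are $O(HL)$ classes, each with at most $(HL)^C\min\{R,\varepsilon^{-1/2}\}$ intervals. Visits in no class contribute at most $2\varepsilon N$. ∎

### A.4 Proof of Theorem 1

Lemma 1 holds for all $2HS$ critics with probability at least $1-1/K$. For a $u$-critic, $o_j=s_j=0$. For an $f$-critic, $s_j$ is the conditional expected sum of the gaps at later stages, so $s_j\ge0$.

If all envelopes are upper bounds in an episode, then $\bar V\ge V$. Since $r+V_{h+1}\in[0,1]$, the overshoots in that episode satisfy
$$0\le o_j\le\mathbf E_j(\bar V_{h+1}-V_{h+1})(x',w').$$
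By Part 1 of the lemma and induction on episodes, all envelopes are always upper bounds on this event.

Let $O_h$ be the expected sum over episodes of $(\bar V_h-V_h)_+$ at the visited states. Let $D_h$ be the expected sum of the gaps at stage $h$. At each decision, $\bar V_h-V_h$ plus the gap equals the sum of the two critics' excesses. Sum Part 2 of the lemma over $w$ and take expectations. The failure event contributes $O(1)$, so
$$
O_h+D_h\le\Big(1+\frac1H\Big)\Big(O_{h+1}+\lambda\sum_{h'>h}D_{h'}\Big)+\Theta,\qquad
\Theta=4\varepsilon K+(HL)^CS\,\frac{\min\{R,\varepsilon^{-1/2}\}}\varepsilon.
$$
Thus $T_h=O_h+\sum_{h'\ge h}D_{h'}$ satisfies $T_h\le(1+1/H)T_{h+1}+\Theta$, with $T_{H+1}=0$. The regret is at most $T_1\le3H\Theta$.

Take $\varepsilon=\sqrt{SR/K}$ or $\varepsilon=(S/K)^{2/5}$. If the chosen value exceeds 1, use the trivial regret bound $K$.

For the last assertion, tests at a single level give valid envelopes without concavity. The proof of Lemma 1 with singleton pieces uses only such tests. ∎

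### A.5 Proof of Lemma 2

Define by backward induction
$$q(a)=\max_{l\in\Pi}\mathbf E\big[\text{segment reward}+q(a')\big].$$
Then $q\in[0,1]$ and $q(\text{start})\ge\max_lJ(l)$. Fix a maximizer $l^a$ for each source, and put $L'=C\log(10HMn/\delta)$.

*The actor.* Consider a batch of size $b$ at source $a$. For the analysis, at each visit draw in advance the whole path on which every decision is $y=x$. Also draw a potential transfer reward for each possible endpoint. Each $l\in\Pi$ then has a target $Z(l)\in[0,2]$ and a loss $\ell(l)=1-Z(l)/2$. These depend on $l$ only through its endpoint.

Write $\ell$ for the realized loss, $p=\mu_a(E)$, and $\hat\ell(l)=X\mathbf 1\{l\in E\}$. We have $pX=\ell-\gamma X$ and $pX^2\le X$. Apply $e^{-t}\le1-t+t^2/2$ to the total weight, and compare that total with the weight of $l^a$. Over any initial part of the batch,
$$
\sum\ell\le\sum\hat\ell(l^a)+\frac{\log|\Pi|}\gamma+\frac32\gamma\sum X. \tag{5}
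$$

Let $\mathbf E'$ condition on the history at the start of the visit. There are at most $M+1$ endpoints, so $\mathbf E'X\le M+1$. Since $\gamma X\le1$, this gives $\mathbf E'e^{\gamma X}\le e^{2\gamma(M+1)}$. Also $\gamma\ell/(p+\gamma)\le\log(1+\gamma\ell/p)$, which gives $\mathbf E'e^{\gamma\hat\ell(l^a)}\le e^{\gamma\mathbf E'\ell(l^a)}$.

The maximal inequality for nonnegative supermartingales now yields, except with probability $2e^{-L'}$,
$$
\gamma\sum X\le2\gamma(M+1)b+L',\qquad
\sum\hat\ell(l^a)\le\sum\mathbf E'\ell(l^a)+L'/\gamma.
$$
Substitute these into (5) and use $\log|\Pi|\le M$. For every initial part of every batch, with probability at least $1-\delta/2$,
$$
\sum Z\ge\sum\mathbf E'Z(l^a)-\beta'\sqrt b. \tag{6}
$$

*The critic.* If $\bar q\ge q$ at a visit, then $\mathbf E'Z(l^a)\ge q(a)$. By (6) and induction on time, $\phi=\bar q-q$ is always nonnegative.

For each segment put $d=q(a)-\mathbf E'[\text{segment reward}+q(a')]\ge0$. Then
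$$Z-q(a)=\phi(a')-d+\xi,$$
where the $\xi$ are martingale differences bounded by 2. By Azuma's inequality, with probability at least $1-\delta/2$, their partial sums have absolute value at most $\beta'\sqrt b$ within each batch and at most $\beta'\sqrt{(H+1)n}$ over the run. Together with (6), this gives, for every batch,
$$
\sum d\le\sum\phi(a')+2\beta'\sqrt b. \tag{7}
$$
During batch $i+1$ of source $a$, the update rule gives
$$
\phi(a)\le\frac1{b_i}\sum_{\text{batch }i}\phi(a')+\frac{2\beta'}{\sqrt{b_i}}. \tag{8}
$$

Each source has $O(HL')$ batches, each of size at most $2n+H$, and its first batch has $H$ visits. Let $\Phi_h$ be the sum of $\phi$ over all visits to sources at stages $h$ or later. Segments starting at these stages end at the terminal point or at distinct visits at stages $h+1$ or later. Since $b_{i+1}\le(1+1/H)b_i$, summing (8) gives
$$\Phi_h\le(1+1/H)\Phi_{h+1}+\Theta',\qquad\Theta'=CMH^2L'\beta'\sqrt n.$$
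Hence $\Phi_1\le3H\Theta'$. By (7), the total of all $d$ is at most $(3H+1)\Theta'$.

Finally, $q(\text{start})$ minus the reward of an episode equals the sum of $d-\xi$ over its segments. Summing over the first $j$ episodes proves the lemma. ∎

### A.6 Proof of Theorem 2

There are $O(L)$ phases, each of $O(HSL)$ rounds. A round has $O(HSL)$ bisections, and each bisection uses $O(L)$ probes and adds $O(HSL)$ levels. Thus $M$ and the number of probes are at most $(HSL)^C$, with an exponent that does not depend on $\Lambda$.

*The basic inequality.* In a probe, let $D_j$ and $B_j$ be the total gap and the total bonus in the first $j$ episodes. Gaps and $J$ refer to the original rewards. Let $P_l$ be the probability that policy $l$ collects the bonus in an episode.

Apply Lemma 2 to the augmented rewards, divided by $1+16HS$. The original reward of an episode plus its gaps has conditional mean $J^*$ and is at most $H+1$, so Azuma's inequality applies to these sums. We have $\varepsilon n\ge\Lambda\sqrt n$, while the coefficient of $\sqrt n$ in both error terms is only polylogarithmic in $\Lambda$. We can therefore choose $\Lambda=(HSL)^C$ so that $16HS\le\varepsilon n$ and, with probability at least $1-1/K$, every probe satisfies
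$$
D_j\le B_j+j\big(J^*-J(l)-\rho P_l\big)+\varepsilon n
\qquad\text{for all }l\in\Pi,\ j\le n. \tag{9}
$$
We work on this event.

We prove by induction that the phase with accuracy $\varepsilon$ starts with $\max_\Pi J\ge J^*-2\varepsilon$ and ends with $\max_\Pi J\ge J^*-\varepsilon$. The starting condition is trivial for $\varepsilon=1/2$. It persists throughout a phase because the menus only grow. Since $B_j\le4\varepsilon n+\rho$, inequality (9) shows that every probe of the phase satisfies
$$D_j\le8\varepsilon n. \tag{10}$$

*A menu that needs improvement.* Consider a round that starts with $\max_\Pi J<J^*-\varepsilon$. Let $l'_{h,w}$ minimize $\Delta_{h,w}$ over $\mathcal M_{h,w}$, and call the minimum $\delta_{h,w}$.

At a replenishment stage, put $\bar z_{h,w}=\max\{l'_{h,w},l^*_{h,w}\}$. If $x>\bar z_{h,w}$, policy $l'$ has zero gap. Otherwise its decision lies between $l'_{h,w}$ and $l^*_{h,w}$, so its gap is at most $\delta_{h,w}$ by Proposition 2. Let $p_{h,w}$ be the probability that $l'$ visits $(h,w)$ in the second case. Use the mirror definitions at dispensing stages. Then
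$$\varepsilon<J^*-J(l')\le\sum_{h,w}p_{h,w}\delta_{h,w}.$$

Fix a pair with the largest term and drop its subscripts. By symmetry, assume it is at a replenishment stage. We have $\delta\ge\varepsilon/(HS)$. The round therefore uses a power of two $\rho\in[8HS\delta,16HS\delta)$, and this value satisfies $\rho p\ge8(J^*-J(l'))$.

*The bisection finds a good center.* Consider the bisection for this pair and this $\rho$. A probe with $z\ge\bar z$ has $P_{l'}\ge p$. If it failed, (9) would give
$$0\le D_n\le4\varepsilon n-7\varepsilon n+\varepsilon n<0.$$
So all such probes succeed, and the center $z$ satisfies $z\le\bar z$.

If $z\ge l^*$, then $z\in[l^*,\bar z]$ and $\Delta(z)\le\delta$.

If $z<l^*$, then $z<R$, so the probe at $z$ succeeded. It collected the bonus at least $4\varepsilon n/\rho$ times. By (10), one of those decisions had gap at most $2\rho$. That decision had $x\le y\le z<l^*$, so its gap equals $\Delta(y)$, and $\Delta(y)\ge\Delta(z)$.

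In both cases, $\Delta(z)\le32HS\delta$.

*The new grid halves the error.* The added levels include a level $z'$ between $z$ and $l^*$ with $|z'-l^*|\le\eta|z-l^*|$. By convexity,
$$\Delta(z')\le\eta\Delta(z)\le\delta/2.$$
Each $\delta_{h,w}$ is at most 1 and never increases. It can be halved from a value of at least $\varepsilon/(HS)$ at most $\log_2(HS/\varepsilon)+1$ times. The phase has more than $HS$ times this many rounds. Hence some round starts with $\max_\Pi J\ge J^*-\varepsilon$, which completes the induction.

*Total regret.* Since $\varepsilon\ge K^{-1/2}$, inequality (10) bounds the total gap of each probe by $16\Lambda^2\sqrt K$. After the last phase, $\max_\Pi J\ge J^*-2K^{-1/2}$. By Lemma 2, the final run then has regret at most $(HSL)^C\sqrt K$. The failure events contribute $O(H)$. ∎

### A.7 Proof of Theorem 3

We use rewards in $[0,1]$, since halving them changes only constants. The operating reward at level $y$ is Bernoulli with mean $f_w(y)\in[1/4,3/4]$. Two such laws whose means differ by $\tau$ have relative entropy at most $6\tau^2$.

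*Part 1.* Take a replenishment stage with a fixed information state, $x=0$ and $u=0$. Let $f(y)=1/2+\tau\mathbf 1\{y=l\}$, where $\tau=\frac18\min\{1,\sqrt{R/K}\}$. The basestock policy with threshold $l$ is optimal.

This is the construction of Auer et al. (2002). Compare it with $f\equiv1/2$, using the chain rule and Pinsker's inequality. Averaged over $l$, the expected fraction of episodes in which the learner chooses $l$ is at most
$$\frac1{R+1}+\sqrt{\frac{3\tau^2K}{R+1}}\le\frac34.$$
The average regret is at least $\tau K/4$.

*Part 2.* Take a dispensing stage, and put
$$
m=\Big\lfloor\min\Big\{\frac R4,\Big(\frac KS\Big)^{1/5}\Big\}\Big\rfloor,\qquad
\kappa=\frac1{64m^2},\qquad
\tau=\frac1{128}\sqrt{\frac{mS}K}\le\frac\kappa2.
$$
Let the transfer reward be the deterministic function $u(y)=1/4-\kappa(4m-y)_+^2$. For $\sigma\in\{0,1\}^{S\times m}$, let
$$f_w(y)=\frac14+u(y)+\tau\sum_{i=0}^{m-1}\mathbf 1\{y=2i+\sigma_{w,i}\}.$$
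The perturbation changes second differences by at most $2\tau$, and only where those of $u$ equal $-2\kappa$. Thus $f_w$ is concave.

Draw $(w,i)$ uniformly and start at $x=4i+1$. For feasible $y$, the sum $u(x-y)+u(y)$ equals a function of $x$ minus $2\kappa(y-x/2)^2$. Hence $2i+\sigma_{w,i}$ is optimal, and every other decision has gap at least $\tau$.

Flipping $\sigma_{w,i}$ changes the rewards only at levels $2i$ and $2i+1$ in state $w$. By the chain rule, the relative entropy between the two laws of the history, averaged over $(w,i)$, is at most $6\tau^2K/(mS)<1/2$. The average total variation distance is therefore at most $1/2$.

Each initial state is independent of the past. For uniform $\sigma$, the learner thus chooses a suboptimal level with probability at least $1/4$ in every episode. The average regret is at least $\tau K/4=\sqrt{mSK}/512$.

*Part 3.* Take a replenishment stage with a fixed information state, $x=0$ and $u=0$. Let $f(y)=1/2\pm\tau(y/R-1/2)$, where $\tau=1/(8\sqrt K)$. The two laws of the history are within total variation distance $1/2$. Every decision has gap at least $\tau/2$ under one of the two signs, so the average regret is at least $\tau K/8$. ∎

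## References

A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*.

S. Agrawal and R. Jia (2022). Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research*.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

S. Dong, B. Van Roy and Z. Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv preprint.

L. Dümbgen (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli*.

X.-Y. Gong and D. Simchi-Levi (2024). Bandits atop reinforcement learning: Tackling online inventory models with cyclic demands. *Management Science*.

Y. Han, X. Fan, J. Zhang and Z. Zhou (2026). Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

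Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro (2023). When is agnostic reinforcement learning statistically tractable? *NeurIPS*.

C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.

C. Jin, Q. Liu and S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.

C. Jin, Q. Liu, Y. Wang and T. Yu (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv preprint.

S. Kunnumkal and H. Topaloglu (2008). Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems. *Operations Research*.

J. Nascimento and W. Powell (2009). An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem. *Mathematics of Operations Research*.

G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

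W. Powell, A. Ruszczyński and H. Topaloglu (2004). Learning algorithms for separable approximations of discrete stochastic optimization problems. *Mathematics of Operations Research*.

H. Qin, D. Simchi-Levi and R. Zhu (2026). Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Y. Wang and D. R. Jiang (2018). Structured actor-critic for managing public health points-of-dispensing. arXiv:1806.02490.

G. Weisz, P. Amortila and C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

H. Xu, T. Ma and S. Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.

Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
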